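# A Square-Root Law for Rank Changes and Semismooth Newton Steps in Randomly Perturbed Symmetric Cone Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex programs and monotone complementarity problems over a symmetric cone of dimension $n$ and rank $r$. The cost and the position of the cone are perturbed by Gaussian noise of size $\sigma$, and the constraint operator is arbitrary. Along a parameter segment of length $\ell$ with primal-dual solutions of norm at most $R$, the expected number of rank changes is $O\big(n^{3/4}r^{1/2}(\ell/\sigma)\sqrt{1+R/(\ell+\sigma)}\big)$. For monotone problems with $\ell+\sigma\ll R$, this order in $\ell,R,\sigma$ is attained on every cone of rank at least two. We then analyze a homotopy algorithm that takes only undamped semismooth Newton steps. For linear and convex quadratic objectives and $\sigma\le R/\sqrt n$, it needs $\widetilde O(n^{5/4}r^{1/2}\sqrt{R/\sigma})$ steps in expectation to reach a certified point of quadratic convergence or to prove that no solution has norm at most $R$. Given exact proximal evaluations, the bound extends to quasi-self-concordant objectives with one additional term. Neither nondegeneracy nor strict complementarity is assumed.

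**Keywords:** Symmetric cones, Euclidean Jordan algebra, Generalized Jacobian, Semismooth Newton algorithm, Smoothed analysis.

**MSC2020 Subject Classification:** Primary: 90C22, 90C33; Secondary: 65K05, 90C31.

## 1 Introduction

The subject of this paper is the global cost of semismooth Newton methods over symmetric cones. Let $K$ be the cone of squares of a Euclidean Jordan algebra $\mathcal J$ of dimension $n\ge2$ and rank $r$. Write $z_+$ for the projection of $z$ onto $K$, and $|z|:=2z_+-z$. A semismooth Newton method replaces the derivative of $|\cdot|$ by an element of its *B-subdifferential*, the set of limits of nearby derivatives [21]. Such methods underlie successful conic solvers, see, e.g., [2, 26].

Kong, Tunçel and Xiu [17] described this B-subdifferential through a rank-one condition on divided differences. They also proved local quadratic convergence of the resulting method under second order and nondegeneracy conditions. For linear objectives, nondegeneracy and strict complementarity are generic [3, 19]. These results do not say how large the region of fast convergence is, or how many Newton steps are needed to reach it. The obstacle is that the Jacobian jumps whenever the rank of $z_+$ changes.

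For linear programs these jumps are simplex pivots. Spielman and Teng [22] proved a polynomial bound on their expected number under Gaussian noise of size $\sigma$, and Bach and Huiberts [5] recently reached the optimal dependence $\sigma^{-1/2}$. Models that leave the constraint matrix unperturbed were studied in [4, 16]. All these arguments count vertices and edges. The solution path of a semidefinite program is curved, so one must control the work between rank changes as well as their number. The related transition points of a parametric semidefinite program are known to be finite in number [13]. Smoothed analyses exist for other semidefinite algorithms [20, 27], and a polynomial bound exists for a *smoothing* Newton method that follows the central path [11].

We consider the nonlinear symmetric cone program of [17] under canonical perturbations:

$$\min\ f(x)-\langle p_1,x\rangle\quad\text{s.t.}\quad \mathcal Ax=b,\quad x+p_2\in K. \tag{1.1}$$

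Here $f$ is convex, $b$ is in the range of $\mathcal A$, and $p_1,p_2$ are independent centered Gaussian vectors with covariance $\frac12\sigma^2\mathcal I$. For linear $f$, only the cost and the right-hand side change. The optimality conditions take the form

$$F(z):=z-\mathcal N(|z|)-q=0, \tag{1.2}$$

where $\mathcal N$ is nonexpansive and $q$ is centered Gaussian with covariance $\sigma^2\mathcal I$. The same form covers maximal monotone complementarity problems. With $R$ a bound on the norm of the solutions considered, we prove the following.

* For every nonexpansive $\mathcal N$, the expected number of rank changes along a segment of length $\ell$ is
$$O\Big(n^{3/4}r^{1/2}\,\frac{\ell}{\sigma}\sqrt{1+\frac{R}{\ell+\sigma}}\Big).$$
For each fixed cone and $\ell+\sigma\ll R$, some nonexpansive $\mathcal N$ attains this order (Theorems 4.2 and 4.3).
* Suppose $\sigma\le R/\sqrt n$, and $f$ is quasi-self-concordant with constant $M$ ($M=0$ for linear and convex quadratic $f$). Up to logarithmic factors, an expected
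$$n^{5/4}r^{1/2}\sqrt{R/\sigma}+nMR$$
undamped Newton steps suffice to certify quadratic convergence or to exclude solutions of norm at most $R$ (Theorem 5.3). Each step evaluates $\mathcal N$ and its Jacobian and solves one linear system.
* There are linear programs of dimension $O(\log(R/\sigma))$ for which the path followed by this algorithm has $\sqrt{R/\sigma}$ rank changes in expectation, up to logarithmic factors (Theorem 5.5).

Thus following the curved path of a semidefinite program costs the same power of $R/\sigma$ as counting the pieces of the path of a linear program. Since $R$ enters our bounds, they neither contain nor follow from those of [5]. Interior-point methods depend only logarithmically on such parameters; our concern is the method that works with the projection itself.

There are two main ingredients. The first is a weighted norm, suggested by the rank-one structure in [17], in which the Jacobian of $|\cdot|$ satisfies a Lipschitz estimate with an absolute constant. The second is Gaussian integration by parts for the $2\times2$ minors of the derivative of the solution map. Integrability of minors of monotone maps is known from [1]. The random homotopy goes back to [10], and the idea of averaging a condition number along it comes from work on polynomial systems [9].

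Section 2 collects the preliminaries. Section 3 estimates the region of quadratic convergence. Section 4 treats rank changes and conditioning under Gaussian perturbation. Section 5 presents the algorithm and its analysis.

## 2 Preliminaries

We write $A\lesssim B$ or $A=O(B)$ when the implied constant is absolute. Operator norms are spectral norms unless marked $\|\cdot\|_F$. The symmetric and skew parts of an operator $G$ are $G_s$ and $G_a$. For an event $\Omega$, we put $\mathbb E[Y;\Omega]:=\mathbb E[Y1_\Omega]$.

### 2.1 Euclidean Jordan algebras

We refer to [12] for the following facts. We use the trace inner product, so primitive idempotents have norm one and $\|h\circ k\|\le\|h\|\|k\|$. Let $e$ be the identity and $\mathcal L(z)h:=z\circ h$.

Every $z$ has a spectral decomposition $z=\sum_{i=1}^r\lambda_ic_i$. Its Jordan frame gives the orthogonal Peirce decomposition $\mathcal J=\bigoplus_{i\le j}J_{ij}$, where $J_{ii}=\mathbb Rc_i$ and $J_{ji}:=J_{ij}$. We have

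$$J_{ij}\circ J_{jl}\subseteq J_{il}\ \ (i\ne l),\qquad J_{ij}\circ J_{ij}\subseteq J_{ii}+J_{jj}, \tag{2.1}$$

and spaces with disjoint index sets have zero product. The operator $\mathcal L(z)$ acts on $J_{ij}$ as $(\lambda_i+\lambda_j)/2$.

Put $a_i:=|\lambda_i|$, and let $\delta_1(z)\le\delta_2(z)$ be the two smallest $a_i$. The ordered eigenvalues are 1-Lipschitz in $z$ [7], hence so are $\delta_1$ and $\delta_2$. The *type* of $z$ is the list of ranks of $z_+$ in the simple ideals of $\mathcal J$. It is locally constant on the invertible elements.

### 2.2 The Jacobian of $|z|$

If $\phi$ is $C^1$ near the $\lambda_i$, the Löwner operator $z\mapsto\sum\phi(\lambda_i)c_i$ is $C^1$ near $z$. Its derivative acts on $J_{ij}$ as the divided difference of $\phi$ at $\lambda_i,\lambda_j$ [17, 24]. In particular, at an invertible $z$ the derivative $S$ of $|\cdot|$ acts on $J_{ij}$ as

$$S_{ij}=\frac{\lambda_i+\lambda_j}{a_i+a_j}.$$

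The map $|\cdot|$ is nonexpansive. By passing to limits, every element $S$ of its B-subdifferential at any $z$ satisfies

$$S=S^*,\qquad \|S\|\le1,\qquad Sz=|z|,\qquad \mathcal L(|z|)S=\mathcal L(z). \tag{2.2}$$

If $z$ has exactly one zero eigenvalue, with idempotent $c$, then $Sc=\pm c$. Subtracting the last identity in (2.2) at two points gives

$$\|S'-S\|\le 2\|z'-z\|/\delta_1(z). \tag{2.3}$$

### 2.3 Reformulation of the optimality conditions

Let $g$ be the sum of $f$ and the indicator function of $\{\mathcal Ax=b\}$, and let $\mathcal R:=2\,\mathrm{prox}_g-\mathcal I$, which is nonexpansive. The KKT conditions of (1.1) are

$$y+p_1\in\partial g(x),\qquad x+p_2\in K,\qquad y\in K,\qquad\langle x+p_2,y\rangle=0.$$

With $z:=x+p_2-y$, the last three conditions say that $|z|=x+p_2+y$. The first then becomes
$$z=\mathcal R(|z|+p_1-p_2)+p_1+p_2 .$$
The vectors $p_1-p_2$ and $q:=p_1+p_2$ are independent. Conditioning on the former gives (1.2). Our upper bounds are uniform in $\mathcal N$, so they apply to (1.1). Any maximal monotone operator can take the place of $\partial g$.

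Note that $\|z\|^2=\|x+p_2\|^2+\|y\|^2$, and that $z$ is invertible exactly when strict complementarity holds.

For Newton's method we need the following condition.

**Assumption (A).** $\mathcal N$ is nonexpansive and $C^1$. Whenever $M\|s'-s\|\le1$, the Jacobians $N=\nabla\mathcal N(s)$ and $N'=\nabla\mathcal N(s')$ satisfy, for all $u,k$,

$$|\langle u,(N'-N)k\rangle|\le M\|s'-s\|\,\big(\|u\|^2-\|N^*u\|^2\big)^{1/2}\big(\|k\|^2-\|Nk\|^2\big)^{1/2}.$$

It implies that $\nabla\mathcal N$ is $M$-Lipschitz. It is preserved by translations, by increasing $M$, and by multiplying $\mathcal N$ by a number in $[0,1]$. Affine nonexpansive maps satisfy it with $M=0$.

**Proposition 2.1** *Let $f$ be convex, $C^3$ and quasi-self-concordant in the sense of [6], that is, $|D^3f(x)[h,k,k]|\le M\|h\|D^2f(x)[k,k]$. Then $\mathcal R$ satisfies (A).*

**Proof.** Let $B$ be the compression of $\nabla^2f(\mathrm{prox}_g(s))$ to $\ker\mathcal A$. Then $N=2(\mathcal I+B)^{-1}-\mathcal I$ on $\ker\mathcal A$, and $N=-\mathcal I$ on its orthogonal complement. For $\varepsilon:=M\|s'-s\|\le1$ we have $e^{-\varepsilon}B\preceq B'\preceq e^\varepsilon B$. Inversion reverses order, so on $\ker\mathcal A$

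$$\pm(N'-N)\preceq2(e^\varepsilon-1)B(\mathcal I+B)^{-2}\preceq\varepsilon(\mathcal I-N^2).$$

This gives (A). □

A *Newton step* for (1.2) is

$$z\mapsto z-J(z)^{-1}F(z),\qquad J(z):=\mathcal I-\nabla\mathcal N(|z|)S, \tag{2.4}$$

where $S$ is any element of the B-subdifferential of $|\cdot|$ at $z$. For quadratic $f$, this is iteration (5.2) of [17] written in the variable $z$.

If $\mathcal N$ has Lipschitz constant $1-t<1$, then $F$ is a homeomorphism, $F^{-1}$ is $(1/t)$-Lipschitz, and $\|J(z)^{-1}\|\le1/t$. Moreover, $\|\Delta z-\Delta F\|\le\|\Delta z\|$ gives $2\langle\Delta z,\Delta F\rangle\ge\|\Delta F\|^2$. Hence the derivative $G$ of $F^{-1}$ satisfies, wherever it exists,

$$G_s\succeq\tfrac12\mathcal I. \tag{2.5}$$

## 3 The Region of Quadratic Convergence

Fix an invertible $z$ and a number $\kappa\ge1/(2\delta_1(z)^2)$. Let $H_0$ act on $J_{ij}$ as $1/(a_ia_j)$ if $\lambda_i\lambda_j>0$, and as $0$ otherwise. Put $E:=\mathcal I-S^2$ and $W:=H_0^{1/2}+(\kappa E)^{1/2}$. Thus $W$ acts on $J_{ij}$ as

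$$w_{ij}=\frac1{\sqrt{a_ia_j}}\quad(\lambda_i\lambda_j>0),\qquad w_{ij}=\frac{2\sqrt{\kappa a_ia_j}}{a_i+a_j}\quad(\lambda_i\lambda_j<0).$$

Define $\|\rho\|_*:=\kappa\|W^{-1}\rho\|$. Since $1/(2a_ia_j)\le w_{ij}^2\le2\kappa$, we have

$$\|h\|\le\sqrt2\|z\|\|Wh\|,\qquad\|W\rho\|\le2\|\rho\|_*,\qquad\kappa\|\rho\|^2\le2\|\rho\|_*^2. \tag{3.1}$$

**Lemma 3.1** *For all $h,k,\rho\in\mathcal J$,*

$$\|\mathcal L(|z|)^{-1}(h\circ k-Sh\circ Sk)\|_*\lesssim\|Wh\|\|Wk\|,\qquad\|\mathcal L(|z|)^{-1}(h\circ\rho)\|_*\lesssim\|Wh\|\|\rho\|_*.$$

**Proof.** Let $[h]$ be the symmetric $r\times r$ matrix of the norms of the Peirce components $h_{ij}$, so that $\|[h]\|_F^2\le2\|h\|^2$. By (2.1), the $J_{il}$-component of $h\circ k$ comes only from the products $h_{ij}\circ k_{jl}$ and $k_{ij}\circ h_{jl}$. Suppose each contribution is multiplied by a scalar of modulus at most 2. The resulting element has norm at most $2\|[h][k]+[k][h]\|_F\le8\|h\|\|k\|$. It therefore suffices to bound the multipliers produced by the weights.

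For the first inequality, the multiplier is

$$\frac{2\kappa(1-S_{ij}S_{jl})}{(a_i+a_l)\,w_{il}w_{ij}w_{jl}}.$$

It is $0$ if $\lambda_i,\lambda_j,\lambda_l$ have the same sign. If the exceptional sign is that of $\lambda_j$, then
$$1-S_{ij}S_{jl}=\frac{2a_j(a_i+a_l)}{(a_i+a_j)(a_j+a_l)}.$$
If it is that of $\lambda_l$, then $1-S_{ij}S_{jl}=2a_l/(a_j+a_l)$. In both cases the multiplier equals $1$, and the case of $\lambda_i$ is symmetric.

For the second inequality, the multiplier of $h_{ij}\circ\rho_{jl}$ is $2w_{jl}/((a_i+a_l)w_{ij}w_{il})$. When all signs agree, or the exceptional index is $l$, $j$ or $i$, it equals respectively

$$\frac{2a_i}{a_i+a_l},\qquad\frac{2a_j}{a_j+a_l},\qquad\frac{2a_l(a_i+a_j)}{(a_i+a_l)(a_j+a_l)},\qquad\frac{a_i+a_j}{2\kappa a_ia_ja_l}.$$

Each is at most 2. □

**Theorem 3.2** *If $\|Wh\|$ is below an absolute constant, then every element $S'$ of the B-subdifferential of $|\cdot|$ at $z+h$ satisfies*
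$$\|(S'-S)k\|_*\lesssim\|Wh\|\|Wk\|\quad\text{for all }k .$$

**Proof.** Let $\rho:=|z+h|-|z|-Sh$. From $|z+h|^2=(z+h)^2$ and (2.2),

$$2|z|\circ\rho=h^2-(Sh)^2-2Sh\circ\rho-\rho^2.$$

Since $S$ commutes with $W$, Lemma 3.1 and (3.1) give $\|\rho\|_*\lesssim(\|Wh\|+\|\rho\|_*)^2$. By continuity along $\tau h$, $0\le\tau\le1$, it follows that $\|\rho\|_*\lesssim\|Wh\|^2$ when $\|Wh\|$ is small.

Put $\Delta:=(S'-S)k$. The identity $|z+h|\circ S'k=(z+h)\circ k$ reads

$$|z|\circ\Delta=(h\circ k-Sh\circ Sk)-\rho\circ Sk-(Sh+\rho)\circ\Delta.$$

Thus $\|\Delta\|_*\lesssim\|Wh\|\|Wk\|+\|Wh\|\|\Delta\|_*$, and the last term can be absorbed. □

We now define the condition number used in the rest of the paper. For an invertible $z$, a number $M\ge0$, and an operator $G$ satisfying (2.5), set

$$H:=H_0+M^2\mathcal I,\qquad\kappa:=\|H^{1/2}GH^{1/2}\|,\qquad\nu:=\big(\|H^{1/2}G\|^2+2\kappa\operatorname{tr}G\big)^{1/2}. \tag{3.2}$$

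By (2.5), $2\kappa\ge\|H\|\ge\delta_1(z)^{-2}$. So the preceding results apply with this $\kappa$.

**Theorem 3.3** *There is an absolute constant $c_0>0$ with the following property. Let $\mathcal N$ be a contraction satisfying (A). Suppose that the zero $z$ of $F$ is invertible, and define $\nu$ with $G=J(z)^{-1}$. If $\nu\|F(z^0)\|\le c_0$, then the Newton iterates from $z^0$ satisfy $\|z^k-z\|\le2^{-2^k}\|z\|$.*

**Proof.** Let $N:=\nabla\mathcal N(|z|)$, $D:=(\mathcal I-SN^*NS)^{1/2}$ and $D_*:=(\mathcal I-NN^*)^{1/2}$. Define

$$\|h\|_z^2:=\langle h,Hh\rangle+\kappa\|Dh\|^2.$$

Since $D^2\succeq E$, both $\|Wh\|$ and $M\|h\|$ are at most $\|h\|_z$. We first prove

$$\|Gu\|_z\le\nu\|u\|,\qquad\|GD_*u\|_z\lesssim\sqrt\kappa\|u\|,\qquad\|GN\rho\|_z\lesssim\|\rho\|_*. \tag{3.3}$$

For $h=Gu$ we have $\|Dh\|^2=\|h\|^2-\|h-u\|^2\le2\langle u,Gu\rangle$. This gives the first estimate.

Next, direct multiplication shows that

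$$G+G^*-\mathcal I=G(D_*^2+NEN^*)G^*.$$

Hence $\|H^{1/2}GD_*\|$ and $\|H^{1/2}GNE^{1/2}\|$ are at most $\sqrt{2\kappa}$. Also $Y:=D_*GD_*$ satisfies $YY^*\preceq Y+Y^*$, so $\|Y\|\le2$. Therefore $\|DGD_*u\|^2\le2\langle u,Yu\rangle\le4\|u\|^2$, and the second estimate follows.

For the third, let $h=GN\rho$. On the range of $H_0$ we have $S^2=\mathcal I$, so $GNH_0^{1/2}=(G-\mathcal I)H_0^{1/2}S$. Consequently $\|H^{1/2}GNW\|\le(3+\sqrt2)\kappa$, and $\|H^{1/2}h\|\le5\|\rho\|_*$. From $h=N(Sh+\rho)$ we get

$$\|Dh\|^2=2\langle Sh,\rho\rangle-2\langle(\mathcal I-N^*N)Sh,\rho\rangle+\|N\rho\|^2\le\frac2\kappa\|Wh\|\|\rho\|_*+2\|Dh\|\|\rho\|+\|\rho\|^2.$$

With (3.1), this yields $\|h\|_z^2\lesssim\|h\|_z\|\rho\|_*+\|\rho\|_*^2$, which proves (3.3).

Now let $\|h\|_z$ be small, let $N',S'$ correspond to $z+h$, and put $\Delta:=(S'-S)k$. Then

$$(J(z)-J(z+h))k=N\Delta+(N'-N)S'k.$$

By (A), the last term equals $D_*u$ for some $u$ with $\|u\|\le M\|h\|(\|Dk\|+\|\Delta\|)$. Theorem 3.2, (3.1) and (3.3) give

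$$\|G(J(z+h)-J(z))k\|_z\lesssim\|h\|_z\|k\|_z. \tag{3.4}$$

The segment from $z$ to $z+h$ contains only finitely many noninvertible points. Integrating along it, we obtain

$$\|GF(z+h)-h\|_z\lesssim\|h\|_z^2. \tag{3.5}$$

The Newton iterate $z+h^+$ of $z+h$ satisfies $J(z+h)h^+=J(z+h)h-F(z+h)$. Multiplying by $G$ and using (3.4) and (3.5) gives $\|h^+\|_z\lesssim\|h\|_z^2$.

Finally, consider the continuous curve $h(\tau):=F^{-1}(\tau F(z^0))-z$, which starts at $0$. As long as $\|h(\tau)\|_z$ is small, (3.3) and (3.5) give $\|h(\tau)\|_z\le c_0+O(\|h(\tau)\|_z^2)$. For small $c_0$, continuity yields $\|z^0-z\|_z\le2c_0$. The quadratic recursion and (3.1) complete the proof. □

The number $\nu$ blows up at a rank change. The next lemma crosses such a point provided only one eigenvalue is small. Put

$$\omega(z):=M+1/\delta_2(z).$$

If $\omega(z)\|z'-z\|\le\frac12$, then $\omega(z')\le2\omega(z)$.

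**Lemma 3.4** *There is an absolute constant $c_1\in(0,\frac12]$ with the following property. Let $\mathcal N$ satisfy (A) and have Lipschitz constant $1-t$, where $0<t\le1$. Let $z^*$ be the zero of $F$. If $\delta_2(z^*)>0$ and $\omega(z^*)\|F(z^0)\|\le2c_1t^7$, then*
$$\|z^{2j}-z^*\|\le2^{1-2^j}\|z^0-z^*\|\quad\text{for all }j\ge0 .$$

**Proof.** Write $h_k:=z^k-z^*$, $\delta:=\delta_2(z^*)$ and $\chi:=\omega(z^*)\|h_0\|^2/t^2$. We have $\omega(z^*)\|h_0\|\le2c_1t^6$. It suffices to deduce from this inequality that $\|h_2\|\lesssim\chi/t^4$, and then to iterate.

Let $N_k,S_k,G_k$ be the operators used at $z^k$, and let $\rho_k:=|z^*|-S_kz^*$. Then

$$h_{k+1}=G_k\big[\mathcal N(|z^k|)-\mathcal N(|z^*|)-N_kS_kh_k\big]=-G_kN_k\rho_k+O(M\|h_k\|^2/t).$$

The first expression shows that $\|h_{k+1}\|\le2\|h_k\|/t$. So $z^*,z^0,z^1$ are within $3\|h_0\|/t\le\delta/16$ of each other. By (2.2),

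$$|z^k|\circ\rho_k=\tfrac12\big[h_k^2-(|z^k|-|z^*|)^2\big], \tag{3.6}$$

which has norm at most $\|h_k\|^2$. If $\delta_1(z^*)\ge\delta/4$, then $\rho_0=O(\chi)$ and we are done.

Otherwise each $u\in\{z^*,z^0,z^1\}$ has one eigenvalue $\lambda(u)$ of modulus at most $5\delta/16$, with idempotent $c(u)$. Its other eigenvalues have modulus at least $15\delta/16$. For two such points $u,u'$, the numbers $\pi_i:=\langle c(u),c_i(u')\rangle$ are nonnegative, sum to one, and satisfy

$$\sum_i\pi_i(\lambda_i(u')-\lambda(u))^2=\langle c(u),(u'-u)^2\rangle\le\|u'-u\|^2.$$

Hence $\sum_i\pi_i|\lambda_i(u')-\lambda(u')|\lesssim\|u'-u\|^2/\delta$, and so

$$\langle c(u),u'\rangle=\lambda(u')+O(\chi),\qquad\langle c(u),|u'|\rangle=|\lambda(u')|+O(\chi). \tag{3.7}$$

Put $\lambda^*:=\lambda(z^*)$ and $c^k:=c(z^k)$ for $k=0,1$. We have $S_kc^k=\epsilon_kc^k$, where $\epsilon_k=\pm1$ and $\epsilon_k\lambda(z^k)\ge0$. On the orthogonal complement of $c^k$ we have $\mathcal L(|z^k|)\succeq\frac\delta4\mathcal I$. Thus (3.6) and (3.7) give

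$$h_{k+1}=-(|\lambda^*|-\epsilon_k\lambda^*)G_kN_kc^k+O(\chi/t). \tag{3.8}$$

If $\epsilon_k\lambda^*\ge0$ for $k=0$ or $k=1$, then $h_2=O(\chi/t^2)$.

In the remaining case, $\epsilon_0=\epsilon_1=-\epsilon$, where $\epsilon$ is the sign of $\lambda^*$. By (3.7) and (3.8),

$$0\ge\epsilon\lambda(z^1)=|\lambda^*|\big(1-2\epsilon\langle c^0,G_0N_0c^0\rangle\big)+O(\chi/t).$$

The factor in parentheses equals $\det(\mathcal I-N_0\tilde S)/\det(\mathcal I-N_0S_0)$, where $\tilde S:=S_0+2\epsilon c^0(c^0)^*$ has norm at most one. Both determinants are positive. The reciprocal of the factor is
$$1+2\epsilon\langle c^0,(\mathcal I-N_0\tilde S)^{-1}N_0c^0\rangle\le3/t .$$
Therefore $|\lambda^*|\lesssim\chi/t^2$. Now (3.8) gives $\|h_1\|\lesssim\chi/t^3$, and hence $\|h_2\|\lesssim\chi/t^4$. □

For termination we use a classical test, which does not require $\mathcal N$ to be a contraction.

**Lemma 3.5** *Assume (A). Suppose that $z^0$ is invertible, $J(z^0)$ is nonsingular, and*

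$$\big(M+1/\delta_1(z^0)\big)\,\|J(z^0)^{-1}\|^2\,\|F(z^0)\|\le1/32. \tag{3.9}$$

*Then (1.2) has a unique solution $z^*$. It is invertible, and $\|z^k-z^*\|\le2^{-2^k}\delta_1(z^0)$.*

**Proof.** By (2.3), $J$ has Lipschitz constant $L=M+4/\delta_1(z^0)$ on the ball of radius $\delta_1(z^0)/2$ about $z^0$. Since $\|J\|\le2$, the first Newton step has length $s\le\delta_1(z^0)/16$. Also $\vartheta:=L\|J(z^0)^{-1}\|s\le1/8$. Kantorovich's theorem [15] gives an isolated zero with $\|z^k-z^*\|\le2^{1-k}(2\vartheta)^{2^k-1}s$. The fixed points of a nonexpansive map form a convex set, so this zero is the only one. □

## 4 Rank Changes under Gaussian Perturbation

### 4.1 An inequality for minors

Let $\mathcal N$ be a contraction and let $z(q)$ solve (1.2). For $R>0$, let $\tilde z(q)$ solve the variational inequality for $F$ on the ball $\{\|z\|\le R\}$. Since $F$ is strongly monotone, $\tilde z$ is well defined, Lipschitz and monotone. It agrees with $z$ on the open set

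$$\Omega_R:=\{q:\|z(q)\|<R\}.$$

Let $G:=\nabla\tilde z(q)$, which exists almost everywhere. Then $G_s\succeq0$, and (2.5) holds on $\Omega_R$.

Define the minor

$$G[u,u']:=\langle u,Gu\rangle\langle u',Gu'\rangle-\langle u,Gu'\rangle\langle u',Gu\rangle=G_s[u,u']+\langle u,G_au'\rangle^2\ge0.$$

Suppose (2.5) holds and $u,u'$ are orthonormal. The Cauchy–Schwarz inequality for $G_s-\frac12\mathcal I$ then gives

$$G[u,u']\ge\langle u,G_au'\rangle^2+\tfrac14\big(\langle u,Gu\rangle+\langle u',Gu'\rangle\big). \tag{4.1}$$

For $U\succeq0$, put $X:=U^{1/2}GU^{1/2}$ and $d(X):=(\operatorname{tr}X)^2-\operatorname{tr}(X^2)$. Since $X_s\succeq0$,

$$d(X)\ge\|X_a\|_F^2,\qquad\|X\|\le\operatorname{tr}X+\sqrt{d(X)}. \tag{4.2}$$

For any decomposition $U=\sum_k\beta_ku_ku_k^*$ with $\beta_k\ge0$,

$$d(X)=\sum_{k,l}\beta_k\beta_lG[u_k,u_l], \tag{4.3}$$

and all terms are nonnegative.

**Lemma 4.1** *Let $q$ be centered Gaussian with covariance $\Sigma\succ0$. Let $\Phi$ be $C^1$ with self-adjoint positive semidefinite derivative, and take $U=\nabla\Phi(\tilde z(q))$. If $\sqrt n\,\|\Sigma^{-1/2}\Phi(z)\|\le\theta$ whenever $\|z\|\le R$, then*

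$$\mathbb E\operatorname{tr}X\le\theta,\qquad\mathbb E\,d(X)\le5\theta^2.$$

**Proof.** Write $q=\Sigma^{1/2}\zeta$ and $A(\zeta):=\Sigma^{-1/2}\Phi(\tilde z(\Sigma^{1/2}\zeta))$. This field is Lipschitz and bounded by $a:=\theta/\sqrt n$. Its derivative is similar to $UG$. Hence $\operatorname{div}A=\operatorname{tr}X\ge0$ and $\operatorname{tr}((\nabla A)^2)=\operatorname{tr}(X^2)$.

Gaussian integration by parts gives $\mathbb E\operatorname{div}A=\mathbb E\langle A,\zeta\rangle\le\theta$. It also gives

$$\mathbb E[\|\zeta\|\operatorname{div}A]=\mathbb E\big[(\|\zeta\|-\|\zeta\|^{-1})\langle A,\zeta\rangle\big]\le a(n+1).$$

Two integrations by parts give the standard identity

$$\mathbb E(\langle A,\zeta\rangle-\operatorname{div}A)^2=\mathbb E\|A\|^2+\mathbb E\operatorname{tr}((\nabla A)^2),$$

which extends from smooth to Lipschitz fields by mollification. Expanding the square, we obtain

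$$\mathbb E\,d(X)\le\mathbb E\|A\|^2+2\,\mathbb E[\langle A,\zeta\rangle\operatorname{div}A]\le a^2(2n+3)\le5\theta^2.\qquad\square$$

We apply the lemma with the help of the Löwner operator $\Phi_\delta$ of the function $\lambda\mapsto\lambda/(\delta(|\lambda|+\delta))$, where $\delta>0$. It satisfies $\|\Phi_\delta\|\le\sqrt r/\delta$ and $\nabla\Phi_\delta\succeq0$. Moreover,

$$\nabla\Phi_\delta(z)\ \text{ acts on }J_{ij}\text{ as }\ \frac1{(a_i+\delta)(a_j+\delta)}\quad\text{when }\lambda_i\lambda_j\ge0. \tag{4.4}$$

### 4.2 The number of rank changes

Consider equations of the form (1.2) indexed by a real parameter. Call a parameter *regular* if its equation has exactly one solution and that solution is invertible. The *number of rank changes* is the supremum of all $k$ for which there are regular parameters $\tau_0<\dots<\tau_k$ whose consecutive solutions have different types.

Almost every $q$ for which (1.2) is solvable is regular. Indeed, a monotone operator is multivalued only on a null set [1], and the Lipschitz map $z\mapsto z-\mathcal N(|z|)$ sends the noninvertible elements to a null set. In the next theorem the expectation may be read as an outer expectation.

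**Theorem 4.2** *Let $\mathcal N$ be nonexpansive, let $\|v\|=\ell>0$, and let $q$ be centered Gaussian with covariance $\sigma^2\mathcal I$. Let $Z$ be the number of rank changes of*
$$z=\mathcal N(|z|)+q+\tau v,\qquad0\le\tau\le1 .$$
*Let $\Omega$ be the event that each of these equations has a solution of norm at most $R$. Then*

$$\mathbb E[Z;\Omega]\lesssim n^{3/4}r^{1/2}\,\frac\ell\sigma\,\sqrt{1+\frac R{\ell+\sigma}}.$$

**Proof.** First let $\mathcal N$ be a contraction, and replace $\Omega$ by the event that the whole segment lies in $\Omega_R$. Put $z_\tau:=z(q+\tau v)$ and $\psi(\tau):=\delta_1(z_\tau)$. The Lipschitz function $\psi$ vanishes between any two regular parameters of different types. Therefore

$$Z\le\liminf_{\delta\downarrow0}\frac1\delta\int_0^1|\psi'|\,1_{\{0<\psi\le\delta\}}\,d\tau. \tag{4.5}$$

For almost every $(q,\tau)$, both $\psi'(\tau)$ and $G=\nabla z(q+\tau v)$ exist. Suppose $\psi(\tau)>0$, and let $c$ be a primitive idempotent of $z_\tau$ for an eigenvalue of least modulus. Then $\langle c,z_{\tau'}^2\rangle\ge\psi(\tau')^2$ for all $\tau'$, with equality at $\tau$. Differentiation gives

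$$|\psi'(\tau)|=|\langle c,\dot z_\tau\rangle|=|\langle c,Gv\rangle|. \tag{4.6}$$

For a unit vector $u'\perp c$, (2.5) and (4.1) imply

$$|\langle c,Gu'\rangle|\le\sqrt{\langle c,Gc\rangle\langle u',Gu'\rangle}+|\langle c,G_au'\rangle|\le4\sqrt{\langle c,Gc\rangle\,G[c,u']}.$$

Decomposing $u:=v/\ell$ along $c$ and $c^\perp$, we obtain

$$|\langle c,Gu\rangle|\le\langle c,Gc\rangle+4\sqrt{\langle c,Gc\rangle\,G[c,u]}. \tag{4.7}$$

Let $\tau$ be uniform on $[0,1]$. The density of $\langle u,q+\tau v\rangle$ at $s$ is
$$O\big((\ell+\sigma)^{-1}\exp(-\operatorname{dist}(s,[0,\ell])^2/2\sigma^2)\big).$$
So the law of $q+\tau v$ is at most an absolute constant times the centered Gaussian law with covariance
$$\Sigma:=\sigma^2(\mathcal I-uu^*)+(\ell+\sigma)^2uu^* .$$
Apply Lemma 4.1 to this law, with

$$\Phi(z):=\Phi_\delta(z)+\alpha\langle u,z\rangle u,\qquad\alpha:=\frac{\sqrt r(\ell+\sigma)}{\delta\sigma R},\qquad\theta:=\frac{2\sqrt{nr}}{\delta\sigma}.$$

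When $\psi\le\delta$, (4.4) gives $U\succeq cc^*/(4\delta^2)+\alpha uu^*$. Hence $\langle c,Gc\rangle\le4\delta^2\operatorname{tr}X$, and $G[c,u]\le2\delta^2d(X)/\alpha$ by (4.3). By (4.6), (4.7) and Cauchy–Schwarz, the expression under the lower limit in (4.5) has expectation on $\Omega$ at most a constant times

$$\ell\delta\Big(\theta+\sqrt{\theta^3/\alpha}\Big)\lesssim\frac\ell\sigma\Big(\sqrt{nr}+n^{3/4}r^{1/2}\sqrt{\frac R{\ell+\sigma}}\Big).$$

Fatou's lemma proves the bound in this case.

For general $\mathcal N$ and small $t>0$, let $z^t_\tau$ solve $z=(1-t)(\mathcal N(|z|)+q+\tau v)$. If $z_\tau$ solves the original equation, nonexpansiveness gives $\|z^t_\tau-z_\tau\|\le\|z_\tau\|$. So on $\Omega$ all $z^t_\tau$ have norm at most $2R$. At regular parameters they converge to $z_\tau$ as $t\downarrow0$, because their limit points are solutions. Thus $Z$ is at most the lower limit of the corresponding counts. Apply the first case with radius $3R$, and use Fatou's lemma again. □

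**Theorem 4.3** *For each $\mathcal J$ of rank at least two there is $c_{\mathcal J}>0$ with the following property. Whenever $\ell+\sigma\le c_{\mathcal J}R$, there are a contraction $\mathcal N$ and a vector $v$ of norm $\ell$ for which*

$$\mathbb E[Z;\Omega]\ge c_{\mathcal J}\,\frac\ell\sigma\sqrt{\frac R{\ell+\sigma}}.$$

**Proof.** Put $\varepsilon:=2\sigma\sqrt n$ and $a:=2\varepsilon\sqrt r$. Suppose first that $100a\le\ell\le R/8$. Take a primitive idempotent $c$, and set $u:=(e-c)/\sqrt{r-1}$, $\mu:=4\ell/R$, $v:=\ell c$ and

$$\mathcal N(s):=(1-\mu)\langle c,s\rangle c+a\sin\big(\sqrt\mu\,\langle c,s\rangle/a\big)u.$$

This is a contraction because $(1-\mu)^2+\mu<1$.

With probability at least $3/4$ we have $\|q\|\le\varepsilon$. Then $\xi(\tau):=\langle c,|z_\tau|\rangle$ satisfies $|\mu\xi-\tau\ell|\le\varepsilon$, as one sees by comparing $|z_\tau|$ with $|z_\tau-q|$. It follows that $\|z_\tau\|\le R$ and that $\xi$ sweeps the interval $[R/16,3R/16]$.

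On this interval, $z_\tau\in\operatorname{int}K$ when the sine equals $1$, and $z_\tau\notin K$ when it equals $-1$. These are open conditions, and almost surely almost every $\tau$ is regular. Hence

$$Z\ge\frac{\sqrt{R\ell}}{4\pi a}-2\ge\frac{\sqrt{R\ell}}{8\pi a}.$$

If $\ell<100a$, apply this construction with length $k\ell$, where $k:=\lceil100a/\ell\rceil$, and cut the segment into $k$ equal pieces. The cut points are almost surely regular, so one piece carries at least a fraction $1/k$ of the expectation. Absorb its initial point into $\mathcal N$. □

### 4.3 Conditioning of the solution

Part (i) below is an analogue of the Wegner and Minami estimates for random operators [25, 18]. A related estimate for linear programs is in [23].

**Proposition 4.4** *Let $\mathcal N$ be a contraction, let $q$ be centered Gaussian with covariance $\sigma^2\mathcal I$, and let $z=z(q)$. Define $\nu$ by (3.2), and put*

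$$B(\sigma):=n^{3/4}r^{1/2}R^{1/2}\sigma^{-3/2},\qquad\bar\delta:=\min\Big\{\frac\sigma{\sqrt{nr}},\frac{\sqrt r}{M^2R}\Big\}.$$

*Then:*

(i) $\mathbb P(\Omega_R,\ \delta_k(z)\le\delta)\lesssim(\delta\sqrt{nr}/\sigma)^k$ *for $k=1,2$ and all $\delta>0$;*

(ii) $\mathbb E[\|G\|;\Omega_R]\lesssim\sqrt nR/\sigma$;

(iii) $\mathbb E[\nu;\ \Omega_R,\ \delta\le\delta_1(z)\le2\delta]\lesssim B(\sigma)$ *for $0<\delta\le\bar\delta$;*

(iv) $\mathbb E[\nu;\ \Omega_R,\ \delta_1(z)\ge\bar\delta]\lesssim B(\sigma)+\sqrt nMR/\sigma$.

**Proof.** Use Lemma 4.1 with
$$\Phi(z):=\Phi_\delta(z)+\alpha z,\qquad\alpha:=\frac{\sqrt r}{\delta R},\qquad\theta:=\frac{2\sqrt{nr}}{\delta\sigma}.$$
By (4.2), $\mathbb E\|X\|\lesssim\theta$. All pointwise statements below are made on $\Omega_R$.

If $\delta_1\le\delta$, then $\operatorname{tr}X\ge1/(8\delta^2)$ by (2.5) and (4.4). If $\delta_2\le\delta$, then $d(X)\ge1/(32\delta^4)$ by (4.1) and (4.3). Markov's inequality gives (i). Part (ii) follows from $\|G\|\le\|X\|/\alpha$.

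Now suppose $\delta\le\bar\delta$ and $\delta_1\ge\delta$. Then $\alpha\ge M^2$, and (4.4) gives $H\preceq4U$. Therefore

$$\kappa\le4\|X\|,\qquad\|H^{1/2}G_s\|\le\sqrt{\kappa\operatorname{tr}G},\qquad\|H^{1/2}G_a\|\le2\sqrt{d(X)/\alpha}.$$

Consequently

$$\nu\lesssim\sqrt{\|X\|\operatorname{tr}G}+\sqrt{d(X)/\alpha}. \tag{4.8}$$

Since $\operatorname{tr}G\le\operatorname{tr}X/\alpha$, the right-hand side has expectation $O(\theta/\sqrt\alpha)$. Taking $\delta=\bar\delta$ proves (iv).

If in addition $\delta_1\le2\delta$, then $U\succeq cc^*/(9\delta^2)+\alpha\mathcal I$ for some primitive idempotent $c$. Complete $c$ to an orthonormal basis. Then (4.1) and (4.3) give $\operatorname{tr}G\le18\delta^2d(X)/\alpha$, while (2.5) gives $\|X\|\ge1/(18\delta^2)$. So (4.8) becomes
$$\nu\lesssim\delta\sqrt{\|X\|\,d(X)/\alpha}.$$
By Cauchy–Schwarz, its expectation is $O(\delta\sqrt{\theta^3/\alpha})=O(B(\sigma))$. This proves (iii). □

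## 5 A Semismooth Newton Homotopy

Fix $R>0$ and assume (A). Increasing $M$ if necessary, we suppose $M\ge1/R$. Independently of $q$, draw $w$ from the centered Gaussian law with covariance $\frac{R^2}{2n}\mathcal I$, conditioned on $\|w\|\le R$. The conditioning event has probability at least $\frac12$. Define

$$F_t(z):=z-(1-t)\big(\mathcal N(|z|)+q\big)-tw,\qquad0\le t\le1. \tag{5.1}$$

For $t>0$ this map has a unique zero $z(t)$, and $z(1)=w$. If $F_0$ has a zero $z^*$ with $\|z^*\|\le R$, then nonexpansiveness gives $\|z(t)-z^*\|\le\|w-z^*\|$. In that case

$$\|\mathcal N(0)+q\|\le2R\qquad\text{and}\qquad\|z(t)\|\le3R. \tag{5.2}$$

For a step length $\eta$, let $k_\eta$ be the least even integer with $2^{2^{k_\eta/2}}\ge200MR/(c_1\eta^9)$. We work in exact arithmetic. The algorithm does not need to know $\sigma$.

**Algorithm 5.1**

*Step 0.* If $\|\mathcal N(0)+q\|>2R$, report that no solution has norm at most $R$, and stop. Otherwise set $z:=w$ and $j:=1$.

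*Step 1.* Call Advance$[2^{-j},2^{1-j}]$.

*Step 2.* If $z$ satisfies the hypotheses of Lemma 3.5 for $F_0$, output $z$ and stop. Otherwise increase $j$ by one and go to Step 1.

The procedure Advance$[t,t+\eta]$ is as follows.

(a) From $z$, take $k_\eta$ Newton steps for $F_{t+\eta}$, reaching $\hat z$. Then take $k_\eta$ Newton steps for $F_t$, reaching $z'$.

(b) If $\delta_2(z')>0$ and $\omega(z')\|F_t(z')\|\le c_1t^7$, accept $z:=z'$. If the accepted point has $\|z\|>4R$, report that no solution has norm at most $R$, and stop.

(c) If $z'$ is not accepted, the call *fails*. Keep $z$, call Advance$[t+\eta/2,t+\eta]$, and then call Advance$[t,t+\eta/2]$.

Every interval that occurs has $\eta\le t$. A point accepted at $t$ satisfies

$$\|z-z(t)\|\le c_1t^6/\omega(z)\le c_1t^6/M\le R/2. \tag{5.3}$$

By (5.2), both negative reports are therefore correct.

**Lemma 5.2** *Whenever Advance$[t,t+\eta]$ is called, $\|z(t)\|\le14R$. The call does not fail if one of the following holds, where $\nu(t)$ is the number (3.2) for $F_t$ at $z(t)$:*

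(i) $\delta_1(z(t))\ge R\eta^2$ *and* $9R\eta\,\nu(t)\le c_0$;

(ii) $9R\eta\,\omega(z(t))\le c_1t^7/2$.

**Proof.** The current point either is $w=z(1)$ or was accepted at $t+\eta$. In the latter case (5.3) gives $\omega(z(t+\eta))\le2\omega(z)$, so Lemma 3.4 applies. In both cases $\|\hat z-z(t+\eta)\|\le R\eta/2$ and $\|\hat z\|\le5R$. Hence

$$\|F_t(\hat z)\|\le\|F_{t+\eta}(\hat z)\|+\eta\|w-\mathcal N(|\hat z|)-q\|\le9R\eta.$$

It follows that $\|\hat z-z(t)\|\le9R\eta/t\le9R$, and so $\|z(t)\|\le14R$.

Under (i), we have $\omega(z(t))\le2M/\eta^2$, and Theorem 3.3 gives $\|z'-z(t)\|\le0.07c_1\eta^9/M$. Under (ii), Lemma 3.4 gives $\|z'-z(t)\|\le9R\eta/2$. In either case
$$\omega(z(t))\|z'-z(t)\|\le c_1t^7/4 .$$
Thus $\omega(z')\le2\omega(z(t))$. Since $F_t$ is 2-Lipschitz, $z'$ is accepted. □

We can now prove the main result.

**Theorem 5.3** *Let $\mathcal N$ satisfy (A) with $M\ge1/R$. Let $q$ be centered Gaussian with covariance $\sigma^2\mathcal I$, where $0<\sigma\le R/\sqrt n$, and put $\Lambda:=\log_2(nMR^2/\sigma)$. Then Algorithm 5.1 stops almost surely, and its expected number of Newton steps is*

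$$O\Big(\big(n^{5/4}r^{1/2}\sqrt{R/\sigma}+nMR\big)\,\Lambda^2\log(2\Lambda)\Big).$$

*It either reports correctly that (1.2) has no solution of norm at most $R$, or outputs a point $z^0$. In the second case (1.2) has a unique solution $z^*$, this solution is strictly complementary, and the Newton iterates from $z^0$ satisfy $\|z^k-z^*\|\le4R\cdot2^{-2^k}$.*

**Proof.** Correctness follows from (5.2), (5.3) and Lemma 3.5.

The point $z(t)$ solves (1.2) for the contraction $(1-t)\mathcal N$ and the vector $q_t:=(1-t)q+tw$. At the cost of a factor 2, we may bound probabilities of events about $z(t)$ without the conditioning on $w$. Then $q_t$ is Gaussian with covariance $\sigma_t^2\mathcal I$, where

$$\sigma_t\asymp\sigma+tR/\sqrt n. \tag{5.4}$$

We apply Proposition 4.4 with radius $15R$.

Every call of Advance comes either from Step 1 or from a failed call. A call with $\eta=2^{-i}$ takes $O(\log(i+\Lambda))$ Newton steps in part (a). We bound the two kinds of calls separately.

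*Failed calls.* Fix a dyadic interval $[t,t+\eta]\subseteq[2^{-j},2^{1-j}]$ with $\eta=2^{-i}$. Let $P$ be the probability that it is called and fails.

Suppose first that $i\ge C(j+\Lambda)$, where $C$ is a large absolute constant. By Lemma 5.2(ii), failure forces $\delta_2(z(t))\lesssim R\eta/t^7$. Proposition 4.4(i) gives

$$P\lesssim nr\Big(\frac{R\eta}{\sigma t^7}\Big)^2\le2^{-2i+14j+2\Lambda}\le2^{-3i/2}.$$

There are at most $2^i$ intervals of length $2^{-i}$. So all these intervals together contribute $O(1)$ expected steps.

For $i<C(j+\Lambda)$ we use Lemma 5.2(i). The values of $\delta_1$ between $R\eta^2$ and $\bar\delta$ are covered by $O(i)$ ranges $[\delta,2\delta]$ with $\delta\le\bar\delta$. Parts (i), (iii) and (iv) of Proposition 4.4, with Markov's inequality, give

$$P\lesssim\min\Big\{1,\frac{4^{-i}\sqrt{nr}R}{\sigma}\Big\}+R\eta\Big(iB(\sigma_t)+\frac{\sqrt nMR}{\sigma_t}\Big). \tag{5.5}$$

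Summed over all dyadic intervals, the first term contributes $O\big((\sqrt{nr}R/\sigma)^{1/2}\log(2\Lambda)\big)$ steps.

For the second term, put $\Theta:=n^{5/4}r^{1/2}\sqrt{R/\sigma}$, and define $j_0\in[0,\Lambda]$ by $2^{-j_0}=\sigma\sqrt n/R$. By (5.4), for $t\in[2^{-j},2^{1-j}]$,

$$2^{-j}RB(\sigma_t)\lesssim\Theta\,2^{-|j-j_0|/2},\qquad2^{-j}\frac{\sqrt nMR^2}{\sigma_t}\lesssim nMR\min\{1,2^{j_0-j}\}. \tag{5.6}$$

For fixed $i$ and $j$, the interval lengths sum to $2^{-j}$. Hence the second term contributes at most a constant times

$$\sum_{j\ge1}\log(j+\Lambda)\Big[(j+\Lambda)^2\,\Theta\,2^{-|j-j_0|/2}+(j+\Lambda)\,nMR\min\{1,2^{j_0-j}\}\Big].$$

This is $O((\Theta+nMR)\Lambda^2\log(2\Lambda))$.

*Calls from Step 1.* Suppose Step 2 is reached with $t=2^{-j}$ and $j\ge C\Lambda$. Then $\|z\|\le4R$, $\|z(t)\|\le5R$ and $\|F_0(z)\|\le8Rt$. Write $J_t$ for the Jacobian of $F_t$, and assume that

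$$\delta_1(z(t))\ge Rt^{1/4},\qquad\|J_t(z(t))^{-1}\|\le t^{-1/4}. \tag{5.7}$$

By (2.3) and (5.3), we have $\delta_1(z)\ge Rt^{1/4}/2$ and $\|J_0(z)-J_t(z(t))\|\lesssim t$. Hence $\|J_0(z)^{-1}\|\le2t^{-1/4}$. The left-hand side of (3.9) is then $O(MRt^{1/4})$, which is below $1/32$ for large $C$. So the algorithm stops.

By Proposition 4.4(i) and (ii), the probability that $\|z(t)\|\le5R$ and (5.7) fails is $O(2^{\Lambda-j/4})$. The calls from Step 1 therefore contribute $O(\Lambda\log(2\Lambda))$ expected steps.

The total expectation is finite, so the algorithm stops almost surely. □

The randomness of $w$ alone gives a result for unperturbed problems.

**Corollary 5.4** *Assume (A) with $M\ge1/R$, let $q=0$, and let $0<\varepsilon\le R$. Run Algorithm 5.1 without the test in Step 2, and stop after the first round with $2^{-j}\le\varepsilon/(8R)$. It either excludes solutions of norm at most $R$ or finds $z$ with $\|F_0(z)\|\le\varepsilon$. Up to logarithmic factors, the expected number of Newton steps is $O(n^{3/2}r^{1/2}\sqrt{R/\varepsilon}+nMR)$.*

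**Proof.** For $t\ge\varepsilon/(16R)$, relation (5.4) holds with $\sigma:=\varepsilon/\sqrt n$. So the estimate for failed calls is unchanged. There are $O(\Lambda)$ rounds, and $\|F_0(z)\|\le8Rt$ at the end of each. □

Finally, we show that the exponent $1/2$ belongs to the path itself, already for linear programs.

**Theorem 5.5** *Let $Z$ be the number of rank changes of (5.1) for $0<t\le1$. Let $\Omega$ be the event that (1.2) has a solution of norm at most $R$.*

(i) *Under the assumptions of Theorem 5.3, $\mathbb E[Z;\Omega]\lesssim n^{5/4}r^{1/2}\sqrt{R/\sigma}$.*

(ii) *For each $m\ge5$ there are a linear program over $\mathbb R^n_+$, with $n=2m+1$, and a number $\sigma\le4^{-m}$, such that for $\mathcal N=2\,\mathrm{prox}_g-\mathcal I$ and $R=1$,*
$$\mathbb E[Z;\Omega]\gtrsim n^{-5/4}\sqrt{R/\sigma}.$$

**Proof.** (i) On $\Omega$, at invertible points of the path we have $\dot z=G(w-\mathcal N(|z|)-q)$. By (5.2), the vector in parentheses has norm at most $6R$. As in (4.6), the function $\psi(t):=\delta_1(z(t))$ satisfies

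$$|\psi'|=|\langle c,\dot z\rangle|\le\psi\|H^{1/2}\dot z\|\le6R\psi\nu.$$

Each rank change makes $\psi$ cross $[\delta,2\delta]$ for all small $\delta$. Hence
$$Z\le\liminf_{\delta\downarrow0}12R\int_0^1\nu\,1_{\{\delta\le\psi\le2\delta\}}\,dt .$$
Fatou's lemma, Proposition 4.4(iii) and (5.6) give (i).

(ii) Put $\beta:=1/(400m)$, $\gamma:=\beta4^{-m}$ and $\sigma:=\beta\gamma/(10\sqrt n)$. Let $b_1:=\beta/2$ and $b_k:=1/2$ for $k\ge2$. For $\xi\in\mathbb R^{m+1}$, define $\bar x(\xi)\in\mathbb R^n$ by

$$\bar x_0:=\xi_0,\qquad\bar x_k^\pm:=\xi_k\mp(b_k\xi_{k-1}-\beta4^{-k})\quad(1\le k\le m).$$

The program minimizes $\gamma\sum_{k=1}^m(m+1-k)\xi_k$ subject to $\bar x(\xi)\ge0$. Let $\mathcal B$ be the linear part of $\bar x$. Its columns have norm at most 2.

With probability at least $3/8$ we have $\|q\|\le\beta\gamma/5$ and $(\mathcal B^Tw)_0\le0$. We work on this event. For a zero $z$ of $F_t$ with $t<1$, put

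$$x:=z_+,\qquad y:=z_+-z,\qquad\mu:=\frac t{2(1-t)},\qquad p:=\frac q2+\mu(w-z).$$

Then $\mathrm{prox}_g(|z|)=x-p$. So $x=\bar x(\xi)+p$ for some $\xi$, and $\mathcal B^T(y+p)$ equals the cost vector. Its zeroth coordinate gives

$$y_0-\tfrac\beta2(y_1^+-y_1^-)+(\mathcal B^Tp)_0=0. \tag{5.8}$$

*Structure of the solution when $\|p\|\le\gamma/8$.* Put $Y_k:=y_k^++y_k^-$ and $\gamma_k:=\gamma(m+1-k)-(\mathcal B^Tp)_k$, with $Y_{m+1}=\gamma_{m+1}=0$. The other dual equations give $|Y_k-\gamma_k|\le Y_{k+1}/2$, and we have $\gamma_k-\gamma_{k+1}\ge\gamma/2$. Downward induction yields

$$\gamma/2\le Y_k\le2\gamma_k\le3m\gamma.$$

Thus one of $x_k^\pm$ vanishes, and $\xi_k$ is within $\|p\|$ of $|b_k\xi_{k-1}-\beta4^{-k}|$. Let $T(s):=|2s-1|$. By induction, $|\xi_k-\beta4^{-k}T^k(\xi_0)|\le2\|p\|$ for $k\ge1$. Therefore

$$\big|x_k^--x_k^+-2\beta4^{-k}\big(2T^{k-1}(\xi_0)-1\big)\big|\le\gamma/2. \tag{5.9}$$

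At consecutive multiples of $2^{1-m}$ in $[0,1]$, the function $T^{m-1}$ alternates between $0$ and $1$. By (5.9) and $Y_m>0$, the coordinate $z_m^+$ has alternating strict signs at these values of $\xi_0$.

*The end $t=0$.* Here $p=q/2$. The perturbed program is feasible. Its dual is feasible too: take $y_1^+=\gamma_1$, $y_1^-=0$, $y_k^\pm=\gamma_k/2$ for $k\ge2$, and determine $y_0\ge0$ from (5.8). So a solution exists.

If it had $\xi_0<3/8$, then (5.9) would give $y_1^+=0$, and the left-hand side of (5.8) would be at least $\beta\gamma/4-\beta\gamma/5>0$. If it had $\xi_0>5/8$, then $y_0=y_1^-=0$ and that side would be negative. Hence every solution has $\xi_0\in[3/8,5/8]$. The bounds above then give $\|z\|\le1$, so $\Omega$ holds.

*The path.* By (5.2), $\|w-z(t)\|\le4$. Thus $\|p\|\le\gamma/8$ for all $\mu\le\mu_1:=11\beta m\gamma$.

Suppose that $\xi_0>1/4$ at $\mu=\mu_1$. Then $y_0=0$, and (5.8) gives $(\mathcal B^Tp)_0\ge-\frac32\beta m\gamma$. On the other hand $(\mathcal B^Tz)_0\ge1/5$, so
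$$(\mathcal B^Tp)_0\le\beta\gamma/5-\mu_1/5\le-2\beta m\gamma ,$$
a contradiction.

As $t\downarrow0$, the limit points of $z(t)$ are zeros of $F_0$. Hence $\xi_0$ sweeps $[1/4,3/8)$ while $\mu$ decreases from $\mu_1$ to $0$. Almost surely almost every $t$ is regular, so $Z\ge2^{m-4}-1$. Since $1/\sigma\asymp n^{5/2}4^m$, the result follows. □

By Theorem 5.5(ii), no bound of the form $\mathrm{poly}(n)(R/\sigma)^a$ with $a<1/2$ holds for a method that stops in every piece of this path. We have not proved such a lower bound for methods that may pass several rank changes in one step, and Algorithm 5.1 is such a method. Nor do we claim that the powers of $n$ and $r$ are optimal. A further open question is whether, when $\mathcal A$ is perturbed as well, the dependence on $R$ can be removed while keeping the exponent $1/2$, as was done for linear programs in [5].

## References

[1] Alberti, G., Ambrosio, L.: A geometrical approach to monotone functions in $\mathbb R^n$. Math. Z. 230, 259-316 (1999)

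[2] Ali, A., Wong, E., Kolter, J.Z.: A semismooth Newton method for fast, generic convex programming. arXiv:1705.00772 (2017)

[3] Alizadeh, F., Haeberly, J.-P.A., Overton, M.L.: Complementarity and nondegeneracy in semidefinite programming. Math. Program. 77, 111-128 (1997)

[4] Bach, E., Black, A.E., Huiberts, S., Kafer, S.: Beyond smoothed analysis: analyzing the simplex method by-the-book. arXiv:2510.21613 (2025)

[5] Bach, E., Huiberts, S.: Optimal smoothed analysis of the simplex method. arXiv:2504.04197 (2025)

[6] Bach, F.: Self-concordant analysis for logistic regression. Electron. J. Stat. 4, 384-414 (2010)

[7] Baes, M.: Convexity and differentiability properties of spectral functions and spectral mappings on Euclidean Jordan algebras. Linear Algebra Appl. 422, 664-700 (2007)

[8] Ben-Tal, A., Nemirovski, A.: On polyhedral approximations of the second-order cone. Math. Oper. Res. 26, 193-205 (2001). (Source of the folding idea in Theorem 5.5(ii).)

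[9] Bürgisser, P., Cucker, F.: On a problem posed by Steve Smale. Ann. of Math. 174, 1785-1836 (2011)

[10] Chow, S.-N., Mallet-Paret, J., Yorke, J.A.: Finding zeroes of maps: homotopy methods that are constructive with probability one. Math. Comp. 32, 887-899 (1978)

[11] Dai, Y.-H., Diao, R., Liu, X.-W., Zhang, R.-J.: Polynomial iteration complexity of a path-following smoothing Newton method for symmetric cone programming. arXiv:2604.04376 (2026)

[12] Faraut, J., Korányi, A.: Analysis on Symmetric Cones. Oxford University Press, New York, 1994

[13] Hauenstein, J.D., Mohammad-Nezhad, A., Tang, T., Terlaky, T.: On computing the nonlinearity interval in parametric semidefinite optimization. Math. Oper. Res. 47 (2022)

[14] Huiberts, S., Lee, Y.T., Zhang, X.: Upper and lower bounds on the smoothed complexity of the simplex method. Proc. STOC (2023). (Earlier use of the folding idea of [8] for smoothed lower bounds.)

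[15] Kantorovich, L.V., Akilov, G.P.: Functional Analysis, 2nd edn. Pergamon Press, Oxford, 1982

[16] Kelner, J.A., Spielman, D.A.: A randomized polynomial-time simplex algorithm for linear programming. Proc. STOC (2006)

[17] Kong, L., Tunçel, L., Xiu, N.: Clarke generalized Jacobian of the projection onto symmetric cones and its applications. Research Report CORR 2008-04, University of Waterloo (2008, revised 2009)

[18] Minami, N.: Local fluctuation of the spectrum of a multidimensional Anderson tight binding model. Comm. Math. Phys. 177, 709-725 (1996)

[19] Pataki, G., Tunçel, L.: On the generic properties of convex optimization problems in conic form. Math. Program. 89, 449-457 (2001)

[20] Pumir, T., Jelassi, S., Boumal, N.: Smoothed analysis of the low-rank approach for smooth semidefinite programs. arXiv:1806.03763 (2018)

[21] Qi, L., Sun, J.: A nonsmooth version of Newton's method. Math. Program. 58, 353-367 (1993)

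[22] Spielman, D.A., Teng, S.-H.: Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. J. ACM 51, 385-463 (2004)

[23] Spielman, D.A., Teng, S.-H.: Smoothed analysis of termination of linear programming algorithms. Math. Program. 97, 375-404 (2003)

[24] Sun, D., Sun, J.: Löwner's operator and spectral functions in Euclidean Jordan algebras. Math. Oper. Res. 33, 421-445 (2008)

[25] Wegner, F.: Bounds on the density of states in disordered systems. Z. Phys. B 44, 9-15 (1981)

[26] Zhao, X.-Y., Sun, D., Toh, K.-C.: A Newton-CG augmented Lagrangian method for semidefinite programming. SIAM J. Optim. 20, 1737-1765 (2010)

[27] Semidefinite programming is almost always polynomial time. Preprint, arXiv:2612.27844 (2026)
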